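# A Logarithm Law for Direct Adaptive Control of Unmodeled Nonlinear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract—** Consider a nonlinear stochastic plant with as many inputs as outputs, whose mean tracking error can be cancelled in one step by a unique, nondegenerate control. No parametric form is assumed for the plant. The ideal feedback law is assumed to be represented exactly by a function approximator that is Lipschitz in $p$ parameters. We construct a deterministic controller whose cumulative excess tracking loss, in units of the noise covariance, is almost surely at most $(p+o(1))\log T$ whenever the signals stay bounded. This requires no excitation, convexity, or knowledge of the control direction. For minimum-phase plants with bounded noise and a coercive input channel of linear growth, the same controller keeps the signals bounded from every initial state. For minimum-phase plants with Gaussian noise and a sector-bounded input channel, the excess loss is $O(\log T)$, and it is at most $(p+o(1))\log T$ under persistent excitation. In this last setting the constant is optimal for almost every parameter, even among controllers that are given the plant equations up to that parameter. Tuning from loss values alone, in contrast, costs at least order $\sqrt T$ for a scalar plant. The construction rests on Borsuk's antipodal theorem and is not computationally efficient.

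**Index Terms—** Direct adaptive control, global stability, logarithm law, nonlinear systems, unknown control direction.

## I. INTRODUCTION

A good feedback law can be much simpler than the plant it controls. To regulate a process, one needs to know which input cancels the error, and not how the process would respond to every other input. Spall and Cristion [18] built a method on this observation. They represent the controller by a function approximator (FA), such as a neural network, leave the plant unmodeled, and tune the FA in closed loop by simultaneous perturbation stochastic approximation (SPSA). They give conditions for convergence, but leave stability and rate open. They also expect a controller with a reliable model to become optimal sooner.

The underlying question is how much it costs to do without the model. This paper answers it to first order for one-step minimum-variance tracking of square plants, when the FA can represent the ideal law. Under the conditions summarized above, with noise covariance $\sigma^2I$, the excess loss over $T$ steps is asymptotically at most $\sigma^2\log T$ per *controller* parameter. The complexity of the plant does not enter this leading term. With Gaussian noise and persistent excitation, knowing the rest of the plant cannot reduce it, except on a null set of parameters.

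Logarithm laws of this kind are classical for linear self-tuning regulators; see Lai [9], Lai and Wei [11], Guo [6], and, for an unknown input gain, Liu [14]. The nonlinear results closest to ours assume a parametric plant. Lai and Zhu [12] obtain a logarithm law for nonlinear least-squares prediction under smoothness and identification conditions. Wang *et al.* [20] obtain polylogarithmic regret over episodes when the optimal policy is persistently exciting. Zhang *et al.* [22] prove stability and average tracking for plants with a known monotone nonlinearity. Li [13] treats Lipschitz parameterizations without excitation; with $d$ plant parameters and light-tailed noise, the regret of that least-squares regulator is $O(T^{d/(d+2)})$ up to logarithms.

For an unknown response function, the nearest predecessor is the adaptive stochastic approximation of Lai and Robbins [10], extended to vectors by Wei [21]. There the root is a single fixed point and there are no dynamics. Here the root is a function of a state that the controller itself drives. The input gain is an unknown matrix function of that state, and the plant may be open-loop unstable. We know of no earlier logarithm law in this setting.

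The controller keeps a countable family of weighted tests. Each test gains weight when the error points in a direction that it specifies, and the control is chosen so that total weight is conserved whatever error occurs. This principle comes from defensive forecasting (Vovk *et al.* [19]). A forecaster knows how a forecast affects its error, whereas our controller does not know even the sign of that effect. We therefore make all tests odd on a large sphere of controls, and Borsuk's theorem supplies a conserving control. No probing signal or Nussbaum gain [15] is needed.

Several other ingredients are borrowed. The stability argument uses normalization as in Goodwin *et al.* [5]. The weights on FA parameters follow the coding idea of Barron and Cover [1]. The best test uses the optimal instrument of Chamberlain [2], and the main lower bound adapts an argument of Rissanen [16].

Spall and Cristion warn that supposedly model-free methods often conceal a model. Our tests do contain guesses at the input gain, drawn from one fixed dense list. The point of the analysis is that a guess needs only a fixed relative accuracy, at a bounded cost, while the controller must be learned to accuracy $T^{-1/2}$.

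Section II formulates the problem. Section III presents the controller and proves the main theorem. Section IV gives lower bounds and a family of plants for which the law is exact, and Section V concludes.

## II. OVERVIEW OF THE CONTROL PROBLEM

### A. The System and the Ideal Controller

At time $k$ the controller has an information vector $x_k$ in a closed set $X\subseteq\mathbb R^n$. Typically $x_k$ consists of a window of past measurements and controls, together with the next target $t_{k+1}$. The controller applies $u_k\in\mathbb R^m$ and measures the error $e_{k+1}=y_{k+1}-t_{k+1}\in\mathbb R^m$. The sequences $x_k,u_k,e_k$ are adapted to a filtration, and $E_k,P_k$ denote conditioning on time $k$. We write

$$e_{k+1}=F(x_k,u_k)+w_{k+1},\qquad E_kw_{k+1}=0, \tag{1}$$

where $F$ is unknown. The ideal law $\pi^*$ solves $F(x,\pi^*(x))=0$. Put

$$v_k=u_k-\pi^*(x_k),\qquad H(x,v)=F(x,\pi^*(x)+v),\qquad F_k=H(x_k,v_k).$$

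The FA is a known family $\pi_\theta:X\to\mathbb R^m$, with $\theta$ in a compact set $\Theta\subset\mathbb R^p$. It describes only where $F$ vanishes. For regulation, or for finitely many set points as in the experiments of [18], the function $H$ remains nonparametric. If the targets fill an open set, then $\pi^*$ inverts the plant over that set and so says more about it.

### B. The Cost of Adaptation

Let $\Sigma(x_k)$ be the conditional covariance of $w_{k+1}$, or an upper bound for it. The controller does not know $\Sigma$. The regret is

$$R_T=\sum_{k<T}\rho_k,\qquad \rho_k=F_k^\top\Sigma(x_k)^{-1}F_k. \tag{2}$$

If $\Sigma=\sigma^2I$, then $\sigma^2R_T=\sum_{k<T}(E_k|e_{k+1}|^2-E_k|w_{k+1}|^2)$. This is the accumulated excess of the quadratic tracking loss of [18], with identity weight and no control penalty.

Some statements will involve excitation. Call a time $T$ *$c$-exciting for $\theta$* if

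$$\sum_{T/2\le k<T}|\pi_{\theta'}(x_k)-\pi_\theta(x_k)|^2\ge cT|\theta'-\theta|^2\quad\text{for all }\theta'\in\Theta. \tag{3}$$

## III. CONTROL BY CONSERVATION OF WEIGHT: IMPLEMENTATION AND CONVERGENCE

### A. Description of the Controller

Let $\varphi(s)=\min\{1,(s-1)_+\}$, and let $[a]_\gamma$ be the projection of $a$ onto the centered ball of radius $\gamma$. Let $b_k$ be the least power of two that is at least

$$1+\max\{|x_0|,\dots,|x_k|,\ |e_1|,\dots,|e_k|,\ |u_0|,\dots,|u_{k-1}|\}.$$

The control will lie in the ball $U_k=\{u:|u|\le2(k+1)b_k\}$.

*Feedback laws.* For each $l\ge1$ choose a $2^{-l}$-net $\Theta_l\subseteq\Theta$ with $O(2^{pl})$ points. List the laws $\pi=\pi_\theta$, $\theta\in\Theta_l$, with weights $q_\pi$ proportional to $1/(l^2|\Theta_l|)$. At level $l$,

$$\log(1/q_\pi)\le pl\log2+2\log l+O(1). \tag{4}$$

The list also contains, with positive weight, one data-dependent law $\hat\pi$. For $2^j\le k<2^{j+1}$, $j\ge1$, it equals $\pi_{\hat\theta_j}$, where $\hat\theta_j$ is a measurable minimizer over $\Theta$ of $\sum_{2^{j-1}\le i<2^j}|u_i-\pi_\theta(x_i)|^2$. For $k<2$ it is zero. This law is needed only for Theorem 1(d).

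*Gains.* Consider the $m\times m$ matrix functions $G(x,v)=\tilde G(x/(1+|x|),v)$, where $\tilde G$ is continuous on $\{|z|\le1\}\times\mathbb R^m$ and does not depend on $v$ for $|v|\ge a_G$, for some finite $a_G$. Fix a countable subset $\mathcal G$ that is dense in the supremum norm $\|\cdot\|$. By the Tietze extension theorem, $\mathcal G$ approximates uniformly every continuous matrix function on a compact subset of $\mathbb R^n\times\mathbb R^m$. Each $G\in\mathcal G$ is bounded, and

$$\sup\{|G(x,d)-G(x,v)|:\ x\in\mathbb R^n,\ |d-v|\le\eta|v|\}\to0\quad\text{as }\eta\to0. \tag{5}$$

*Tests.* For a listed law $\pi$ and $u\in U_k$, put

$$d=u-\Big\{1-\varphi\Big(\frac{|u|}{(k+1)b_k}\Big)\Big\}\pi(x_k).$$

Thus $d=u-\pi(x_k)$ for $|u|\le(k+1)b_k$, and $d=u$ on $\partial U_k$. Let $G\in\mathcal G$ and $\gamma,\delta\in\{2^{-3},2^{-4},\dots\}$. There are two kinds of test.

A *coarse test* $(\pi,G,\gamma,\delta,l)$, with $l\ge1$, is the vector field

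$$\lambda_k(u)=\gamma\,\varphi(|d|/\tau_k)\,\big[G(x_k,d)\,d/|d|\big]_1,\qquad \tau_k=\max\{2^{-l}b_k,\ \delta/b_k\}. \tag{6}$$

It is set to zero if $d=0$ or $k<a_G$.

A *fine test* $(\pi,G,\gamma,\delta,\psi)$ is the vector field

$$\lambda_k(u)=\big[\psi(x_k)\{1-\varphi(b_k|d|/\delta)\}\,b_kG(x_k,0)\,d\big]_\gamma. \tag{7}$$

Here $\psi(x)$ is $1$, $\varphi(|x|/h)$, or $1-\varphi(|x|/h)$, with $h$ a positive integer.

Every test is continuous in $u$, bounded by its $\gamma$, and odd on $\partial U_k$. Index the tests by $i$. Give a coarse test the initial weight $\mu_i=q_\pi\nu2^{-l}$ and a fine test the weight $\mu_i=q_\pi\nu$. The factor $\nu>0$ depends only on the kind of test and its remaining labels, and is chosen so that $\sum_i\mu_i\le1$.

*The algorithm.* Start from $W_0^i=\mu_i$. At time $k$, choose $u_k\in U_k$ such that

$$\sum_iW_k^i\lambda_k^i(u_k)=0. \tag{8}$$

After measuring $e_{k+1}$, set

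$$W_{k+1}^i=W_k^i(1+z_{k+1}^i),\qquad z_{k+1}^i=\lambda_k^i(u_k)^\top[e_{k+1}/b_k]_1. \tag{9}$$

Borsuk's theorem [3, Sec. 4] states that a continuous map from a centered closed ball in $\mathbb R^m$ into $\mathbb R^m$ has a zero if it is odd on the boundary. The series in (8) converges uniformly, so a solution exists. We take the lexicographically first one, which is a measurable choice.

By (8), the update (9) leaves $\sum_iW_k^i$ unchanged. All weights are positive, so on every sample path

$$\prod_{k<T}(1+z_{k+1}^i)\le1/\mu_i\quad\text{for all }i,T. \tag{10}$$

### B. Stability and the Logarithm Law

In the following conditions $L\ge1$ is a constant. The controller knows none of $L,\Sigma,\Gamma,\zeta,\xi$.

- **C1)** $E_k|w_{k+1}|^3\le L$ and $E_kw_{k+1}w_{k+1}^\top\preceq\Sigma(x_k)$, where $\Sigma$ is continuous and $L^{-1}I\preceq\Sigma\preceq LI$.
- **C2)** $F$ and $\partial F/\partial u$ are continuous on $X\times\mathbb R^m$. For each $x\in X$, $F(x,\cdot)$ has exactly one zero $\pi^*(x)$, and its Jacobian $J(x)$ there is nonsingular. The law $\pi^*$ is continuous, and $|\pi^*(x)|\le L(1+|x|)$.
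- **C3)** $\pi^*=\pi_{\theta^*}$ for some $\theta^*\in\Theta$, and $|\pi_\theta(x)-\pi_{\theta'}(x)|\le L|\theta-\theta'|(1+|x|)$.
- **C4)** $|H(x,v)|\le L(1+|v|)$ and $(\Gamma(x)v)^\top H(x,v)\ge|v|^2-L$ on $X\times\mathbb R^m$, for some matrix $\Gamma(x)$ that is a uniformly continuous function of $x/(1+|x|)$, $x\in\mathbb R^n$.
- **C5)** $|x_k|\le\xi+L\sum_{j=1}^k\zeta^{k-j}(|v_{j-1}|+|w_j|)$ for all $k$, for some $\zeta\in(0,1)$ and finite random $\xi\ge0$.

For unbounded noise we also use the sector form of C4), which implies C4).

- **C4′)** $|H(x,v)|\le L|v|$ and $(\Gamma(x)v)^\top H(x,v)\ge|v|^2$ on $X\times\mathbb R^m$, with $\Gamma$ as in C4).

Let $\omega_T=1+\max_{k\le T}|w_k|$. For conditionally Gaussian noise satisfying C1), the Borel–Cantelli lemma gives $\omega_T^2=O(\log T)$ almost surely (a.s.).

**Theorem 1:** Let C1)–C3) hold, and apply the controller (8), (9). The following statements hold a.s.

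(a) Under C4) and C5), $b_T=O(\omega_T)$. In particular, bounded noise gives bounded signals.

(b) On the event $\sup_kb_k<\infty$, we have $u_k-\pi^*(x_k)\to0$ and

$$\limsup_{T\to\infty}\frac{R_T}{\log T}\le p. \tag{11}$$

(c) Under C4′) and C5), $R_T=O(\log T)+o(\omega_T^2)$.

(d) Under C4′) and C5), (11) also holds on the event that $\omega_T^2=O(\log T)$ and, for some $c>0$, all large $T$ are $c$-exciting for $\theta^*$.

The proof uses four lemmas, which assume only C1) and C2). The first turns (10) into a bound on the *drift* of a test,

$$D_k=E_kz_{k+1}-(\tfrac12+4\gamma)E_kz_{k+1}^2.$$

Note that $\frac12+4\gamma\le1$ and $|D_k|\le1$. The letter $C$ denotes a finite constant that may change from line to line and never depends on $k$, $T$, or $l$.

**Lemma 1:** Let $a_i\ge0$ be nonrandom and summable. There is an a.s. finite $C$ such that, for all $T$ and all tests with $a_i>0$,

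$$\sum_{k<T}D_k^i\le\log(1/\mu_i)+\gamma_i^{-1}\log(C/a_i).$$

In particular, $\sup_T\sum_{k<T}D_k^i<\infty$ a.s. for every test.

*Proof:* For $\gamma\le1/8$ we have $(1+\gamma)(1-\gamma)^{-2-\gamma}\le(1-\gamma)^{-4}\le1+8\gamma$. Taylor's theorem therefore gives

$$(1+z)^{-\gamma}\le1-\gamma z+\gamma(\tfrac12+4\gamma)z^2\quad\text{for }|z|\le\gamma.$$

It follows that $M_T^i=\prod_{k<T}(1+z^i_{k+1})^{-\gamma_i}e^{\gamma_iD_k^i}$ is a nonnegative supermartingale. So is $\sum_ia_iM_T^i$, which is thus bounded in $T$ by an a.s. finite $C$. Take logarithms in $M_T^i\le C/a_i$ and use (10). ∎

The next lemma controls the clipping in (9). Put

$$\beta_k=E_k[e_{k+1}/b_k]_1-[F_k/b_k]_1,\qquad \kappa_k=P_k(|e_{k+1}|>b_k),$$

$$f_k=\min\{1,|F_k|/b_k\},\qquad s_k=\min\{1,|v_k|/b_k\}.$$

**Lemma 2:** Almost surely:

(i) $b_k|\beta_k|\le2\{\kappa_k(|F_k|^2+mL)\}^{1/2}$;

(ii) $\sum_{k<T}\kappa_k=O(1+\log b_T)$;

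(iii) for every $c>0$, $|\beta_k|/f_k\to0$ along the times at which $|F_k|\ge c/b_k$.

*Proof:* By Jensen's inequality, $(|F_k|-b_k)_+\le E_k(|e_{k+1}|-b_k)_+$. Hence

$$b_k|\beta_k|\le2E_k(|e_{k+1}|-b_k)_+, \tag{12}$$

and (i) follows from the Cauchy–Schwarz inequality.

Each event $|e_{k+1}|>b_k$ at least doubles $b_k$, so at most $\log_2b_T$ of them occur for $k<T$. By Lévy's conditional Borel–Cantelli lemma [7, Ch. 2], either $\sum\kappa_k<\infty$ or this count is asymptotic to $\sum_{k<T}\kappa_k$. This proves (ii).

For (iii), suppose first that $b_k$ is bounded. Then $F_k$ is bounded and $\kappa_k\to0$, so $\beta_k\to0$, while $f_k$ is bounded away from zero at the times considered.

Suppose instead that $b_k\to\infty$. If $|F_k|\ge b_k/2$, then $f_k\ge1/2$ and $|\beta_k|\le E_k|w_{k+1}|/b_k$, since projection is nonexpansive. If $c/b_k\le|F_k|<b_k/2$, then $f_k\ge c/b_k^2$, and (12) gives

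$$|\beta_k|\le2b_k^{-1}E_k\big(|w_{k+1}|\mathbf 1\{|w_{k+1}|>b_k/2\}\big)\le8L/b_k^3.$$

In both cases $|\beta_k|/f_k\le C/b_k$. ∎

We now show that control errors give suitable tests a positive drift. For a test with law $\pi$, write $r_k=|\pi(x_k)-\pi^*(x_k)|$.

**Lemma 3:** Fix $G\in\mathcal G$, $c\in(0,1)$, and $\delta$. Call time $k$ *regular* if

$$(G(x_k,v_k)v_k)^\top F_k\ge c|v_k|^2\quad\text{and}\quad c|F_k|\le|v_k|.$$

There are nonrandom $\eta>0$ and $\gamma$, and an a.s. finite $k_0$, none depending on $\pi$ or $l$, with the following property. Suppose that $k\ge k_0$, that $r_k\le\eta\tau_k$, and that either $k$ is regular or $|v_k|\le\tau_k/2$. Then the coarse test $(\pi,G,\gamma,\delta,l)$ satisfies

$$D_k\ge\eta s_k\mathbf 1\{|v_k|\ge4\tau_k\}.$$

*Proof:* We omit time subscripts and take $\eta\le1/4$ and $k_0\ge a_G$. If $|u|\le(k+1)b$, then $|d-v|=r\le\eta\tau$. Otherwise $|d-v|\le(2L+1)b$, because $\tau\le b$, while $|v|\ge(k+1-L)b$. So for large $k$,

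$$|d-v|\le\eta\max\{\tau,|v|\}.$$

If $|v|\le\tau/2$, then $|d|\le\tau$, the test vanishes, and the claim holds.

Suppose $|v|>\tau/2$, so that $|d-v|\le2\eta|v|$. By (5), for small $\eta$ the vector $g=G(x,d)d/|d|$ lies within $c^2/2$ of $G(x,v)v/|v|$. Regularity gives

$$g^\top F\ge c|v|/2\ge c^2|F|/2.$$

Hence $|g|\ge c^2/2$ and $|F|\ge|v|/C\ge\delta/(2Cb)$. Since $\lambda$ is a nonnegative multiple of $g$,

$$\lambda^\top[F/b]_1\ge2c_1|\lambda|f,\qquad c_1=c^2/(4\|G\|).$$

By Lemma 2(iii), $E_kz\ge c_1|\lambda|f$ once $k\ge k_0$. Also, since $f\le1$ and $f\ge1/(Cb^2)$,

$$E_kz^2\le|\lambda|^2(2f^2+2mL/b^2)\le C\gamma|\lambda|f.$$

For small $\gamma$ we obtain $D\ge c_1|\lambda|f/2\ge0$.

If moreover $|v|\ge4\tau$, then $|d|\ge2\tau$, so $|\lambda|\ge\gamma c^2/2$. As $f\ge s/C$, the claim follows after decreasing $\eta$. ∎

**Lemma 4:** Fix $G\in\mathcal G$ and $S\subseteq X$. Suppose there are $c,\alpha,\delta_0>0$ such that, for $x\in S$ and $|v|\le\delta_0$,

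$$c|v|\le|H|\le|v|/c,\qquad (Gv)^\top H-\tfrac12(Gv)^\top\Sigma Gv\ge\alpha H^\top\Sigma^{-1}H, \tag{13}$$

where $G=G(x,0)$, $H=H(x,v)$, and $\Sigma=\Sigma(x)$. For each $\alpha'\in(0,\alpha)$ there are nonrandom $\gamma,\delta,C$, not depending on $\pi$ or $\psi$, with the following property. If $\psi$ vanishes on $X\setminus S$, $k\ge L$, and $r_k\le\delta/(2b_k)$, then the fine test $(\pi,G,\gamma,\delta,\psi)$ satisfies

$$D_k\ge\psi(x_k)\Big(\alpha'\rho_k\mathbf 1\{|v_k|\le\delta/(2b_k)\}-Cr_k^2\Big)-C\kappa_k. \tag{14}$$

*Proof:* Let $\vartheta=\psi(x)\{1-\varphi(b|d|/\delta)\}$. If $\vartheta>0$ or $|v|\le\delta/(2b)$, then $|u|\le(L+1)b\le(k+1)b$, so $|d-v|=r$. Consequently

$$\psi(x)\mathbf 1\{|v|\le\delta/(2b)\}\le\vartheta\le\psi(x).$$

It suffices to prove $D\ge\vartheta(\alpha'\rho-Cr^2-C\kappa)$, which is trivial if $\vartheta=0$.

If $\vartheta>0$, then $|d|\le2\delta/b$ and $|v|\le3\delta$. Require $3\delta\le\min\{\delta_0,c\}$ and $2\delta\|G\|\le\gamma$. Then $|F|\le3\delta/c\le1$, and the projection in (7) is inactive. With $a=G(x,0)d$,

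$$E_kz=\vartheta a^\top(F+b\beta),\qquad E_kz^2\le\vartheta E_k(a^\top e)^2\le\vartheta(a^\top\Sigma a+|a|^2|F|^2).$$

Use $|a-Gv|\le Cr$, (13), and Lemma 2(i) to get

$$D\ge\vartheta\Big(\alpha\rho-Cr(|v|+r)-C(\gamma+\delta^2)(|v|+r)^2-C(|v|+r)\sqrt\kappa\Big),$$

with $C$ independent of $\gamma$ and $\delta$. By (13), $|v|^2\le C\rho$. Choose $\gamma$ and then $\delta$ small, and apply Young's inequality to the cross terms. ∎

We will use two choices that satisfy (13).

*Local choice.* Take $S=X\cap\{|x|\le2h\}$. By C2), $H=Jv+o(|v|)$ uniformly on $S$, and $J$ and $J^{-1}$ are bounded there. Moreover,

$$(Gv)^\top H-\tfrac12(Gv)^\top\Sigma Gv=\tfrac12H^\top\Sigma^{-1}H-\tfrac12(Gv-\Sigma^{-1}H)^\top\Sigma(Gv-\Sigma^{-1}H).$$

Taking $G(x,0)$ close to $\Sigma(x)^{-1}J(x)$ on $S$, and $\delta_0$ small, gives (13) for any prescribed $\alpha<1/2$.

*Global choice.* Under C4′), take $S=X$ and $G$ within $\varepsilon^2$ of $\varepsilon\Gamma$. Then $|v|/\|\Gamma\|\le|H|\le L|v|$, and the left side of the second inequality in (13) is at least $(\varepsilon-C\varepsilon^2)|v|^2$. For small $\varepsilon$, (13) holds with some $\alpha>0$.

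*Proof of Theorem 1:* The four parts establish (a)–(d) in turn. Constants may now depend on the sample path. Only countably many applications of the lemmas occur, so they all hold on one event of probability one.

*Part 1 (stability).* It is enough to consider the event $b_k\to\infty$. Choose $G\in\mathcal G$ within $1/(8L)$ of $\Gamma$. By C4), every time with $|v_k|\ge2\sqrt L$ is regular, with $c=1/(2L)$. Apply Lemma 3 with $\delta=1/8$.

Fix $l$ and choose a net point $\theta$ with $L|\theta-\theta^*|\le\eta2^{-l}$. For $\pi=\pi_\theta$, C3) gives $r_k\le\eta\tau_k$. Eventually $\tau_k=2^{-l}b_k\ge4\sqrt L$, so Lemma 3 applies at all large times. The drift is then nonnegative, and it is bounded away from zero whenever $|v_k|\ge4\cdot2^{-l}b_k$. By Lemma 1, this happens only finitely often.

Since $l$ is arbitrary, $v_k=o(b_k)$, and hence $\max_{k<T}|v_k|=o(b_T)$. Now use C5) together with $|u_k|\le|v_k|+L(1+|x_k|)$ and $|e_{k+1}|\le L(1+|v_k|)+|w_{k+1}|$. These give

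$$b_T\le C\big(\omega_T+\max_{k<T}|v_k|\big)=C\omega_T+o(b_T),$$

which proves (a).

*Part 2 (bounded signals).* Fix an integer $h$ and work on the event $\sup_kb_k\le h$. Define, over the listed laws other than $\hat\pi$,

$$K(r,h)=\min\Big\{\log(1/q_\pi):\ \sup_{x\in X,\,|x|\le h}|\pi(x)-\pi^*(x)|\le r\Big\}. \tag{15}$$

By C3), this is finite for every $r>0$.

All pairs $(x_k,v_k)$ lie in the compact set where $x\in X$, $|x|\le h$, and $|v|\le(L+1)h$. On this set $H(x,v)=M(x,v)v$, where $M(x,v)=\int_0^1\partial_vH(x,sv)\,ds$ is continuous. Also $c_0|v|\le|H|\le|v|/c_0$ for some $c_0>0$. The lower bound follows from nonsingularity of $J$ near $v=0$, and from uniqueness of the zero and compactness elsewhere.

Choose $G\in\mathcal G$ within $c_0/2$ of $M$ on this set. Then $(Gv)^\top H\ge|H|^2/2$, so every time is regular for a suitable $c$.

Given $\delta$, choose $l$ with $2^{-l}h^2\le\delta$, so that $\delta/h\le\tau_k\le\delta$. Choose a listed law within $\eta\delta/h$ of $\pi^*$ on $X\cap\{|x|\le h\}$. Lemmas 1 and 3 show that $|v_k|\ge4\delta$ only finitely often. Thus $v_k\to0$.

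Next apply Lemma 4 with the local choice and $\psi(x)=1-\varphi(|x|/h)$, which equals one along the trajectory. For each $l$ use a law attaining $K(2^{-l},h)$, and assign its test the number $a_i=l^{-2}$ in Lemma 1. When $2^{-l}\le\delta/(2h)$, (14) applies at every $k\ge L$. Its indicator equals one after a finite time that does not depend on $l$.

We may take $\alpha'$ arbitrarily close to $1/2$. Summing (14) and using Lemma 2(ii) gives, for every $\varepsilon>0$,

$$R_T\le(2+\varepsilon)K(2^{-l},h)+C\{T4^{-l}+\log(l+1)\}\quad\text{for all }T,l\ge1. \tag{16}$$

The finitely many small values of $l$ are covered because $R_T\le CT$.

By C3) and (4), $K(2^{-l},h)\le pl\log2+O(\log(l+1))$. Taking $l=\lceil\frac12\log_2T\rceil$ and letting $\varepsilon\to0$ proves (b).

*Part 3 (unbounded noise).* We first dispose of the errors that are too large for the fine tests. Under C4′), a gain within $1/(2L)$ of $\Gamma$ makes every time regular.

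Fix $\delta$. For each $l$ take the coarse test of Lemma 3, with a net point of level $l+O(1)$ satisfying $L|\theta-\theta^*|\le\eta2^{-l}$. Its weight has $\log(1/\mu_i)=O(l)$. Lemma 1, with $a_i=l^{-2}$, yields

$$\sum_ks_k\mathbf 1\{|v_k|\ge4\cdot2^{-l}b_k\}\,\mathbf 1\{|v_k|\ge4\delta/b_k\}\le Cl\quad\text{for all }l.$$

Multiply by $2^{-l}$ and sum over $l$. If $s_k>0$, the least $l$ with $2^{-l}\le s_k/4$ has $2^{-l}>s_k/8$. Therefore

$$\sum_ks_k^2\,\mathbf 1\{|v_k|\ge4\delta/b_k\}<\infty.$$

In particular, $s_k=|v_k|/b_k$ for all large $k$. Since $\rho_k\le C|v_k|^2$, Kronecker's lemma and (a) give

$$\sum_{k<T}\rho_k\mathbf 1\{|v_k|\ge4\delta/b_k\}=O(1)+o(b_T^2)=o(\log T+\omega_T^2). \tag{17}$$

This holds for arbitrarily small $\delta$, so it covers the times omitted by the indicator in any instance of (14).

For the remaining times apply Lemma 4. For each $l$ use the point of $\Theta_l$ nearest to $\theta^*$, again with $a_i=l^{-2}$. Lemma 1 holds for all $l$ at once, so at horizon $T$ we may select

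$$l=\big\lceil\log_2(2L\sqrt T\,b_T^2/\delta)\big\rceil.$$

Then $r_k\le\delta/(2\sqrt T\,b_T)$ for $k<T$. Thus (14) applies for $L\le k<T$, and $\sum_{k<T}r_k^2\le1$. By (4), the bound of Lemma 1 is

$$\tfrac p2\log T+O(\log\log T+\log b_T).$$

Combining this with (14), (17), and Lemma 2(ii) gives

$$\alpha'\sum_{k<T}\psi(x_k)\rho_k\le\tfrac p2\log T+o(\log T+\omega_T^2).$$

The global choice with $\psi=1$ proves (c). The local choice, with $\psi(x)=1-\varphi(|x|/h)$ and $\alpha'\uparrow1/2$, gives for every $h$

$$\sum_{k<T}\rho_k\mathbf 1\{|x_k|\le h\}\le p\log T+o(\log T+\omega_T^2). \tag{18}$$

*Part 4 (distant states).* Work on the event in (d). By (c) and C4′), $\sum_{k<T}|v_k|^2=O(\log T)$. In view of (18), it remains to show that large states contribute little regret.

By C5), $1+|x_k|\le A_k+B_k$, where

$$A_k=1+\xi+L\sum_{j=1}^k\zeta^{k-j}|w_j|,\qquad B_k=L\sum_{j=1}^k\zeta^{k-j}|v_{j-1}|.$$

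Condition C1) and the martingale strong law [7, Ch. 2] give $\sum_{k\le T}|w_k|^{5/2}=O(T)$. By Jensen's inequality, $\sum_{k<T}A_k^{5/2}=O(T)$ and $\sum_{k<T}B_k^2=O(\log T)$. Also

$$(1+|x_k|)^2\mathbf 1\{|x_k|>h\}\le4A_k^2\mathbf 1\{A_k>h/2\}+4B_k^2.$$

Hence, with $C$ independent of $h$,

$$\limsup_{T\to\infty}\frac1T\sum_{k<T}(1+|x_k|)^2\mathbf 1\{|x_k|>h\}\le Ch^{-1/2}. \tag{19}$$

Put $V_j=\sum_{2^{j-1}\le k<2^j}|v_k|^2$. For large $j$, (3) and the minimizing property of $\hat\theta_j$ give $c2^j|\hat\theta_j-\theta^*|^2\le4V_j$. So for the law $\hat\pi$,

$$r_k^2\le C2^{-j}V_j(1+|x_k|)^2,\qquad 2^j\le k<2^{j+1}.$$

Since $V_j=O(j)$ and $b_k^2=O(\log k)$, we have $r_kb_k\to0$. Applying (19) to each dyadic block and summing gives

$$\limsup_{T\to\infty}\frac1{\log T}\sum_{k<T}r_k^2\mathbf 1\{|x_k|>h\}\le Ch^{-1/2}.$$

Now use the single fine test with law $\hat\pi$, the global choice of $G$, and $\psi(x)=\varphi(|x|/h)$. The constants in (14) do not depend on $h$. Lemmas 1, 2(ii), and 4, together with (17), yield

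$$\limsup_{T\to\infty}\frac1{\log T}\sum_{k<T}\rho_k\mathbf 1\{|x_k|\ge2h\}\le Ch^{-1/2}.$$

Add (18) at radius $2h$ and let $h\to\infty$. This proves (d). ∎

### C. Comments on the Conditions and Extension to Nonparametric Controllers

Condition C2) does not require the plant to be affine or monotone in $u$, and it asks only continuity in $x$. The Lipschitz bound in C3) holds for feedforward networks with Lipschitz activations and weights in a compact set. Parts (a)–(c) do not require $\theta^*$ to be identifiable.

For a single-input plant with $L^{-1}\le|\partial F/\partial u|\le L$ and a fixed but unknown sign, C4′) holds with $\Gamma=\pm L$. Condition C4) is weaker, since it essentially restricts only large input errors. Condition C5) is a minimum-phase condition: the *ideal* loop responds stably to input errors and noise. It follows from C4) when $x_k$ contains only past outputs and bounded targets, however unstable the open loop may be.

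The FA structure need not be chosen in advance. Merging the lists of countably many FAs with summable weights changes (4) by a constant for each FA. Part (b) then holds with the smallest $p$ among those satisfying C3). A finite parameterization can also be dispensed with.

**Corollary 1:** Let C1) and C2) hold. Run (8), (9) with any countable list of fixed laws, with summable positive weights, for which $K(r,h)$ in (15) is finite for all $r,h>0$. Then, a.s. on $\{\sup_kb_k\le h\}$, we have $v_k\to0$, and (16) holds for every $\varepsilon>0$ with a finite random $C$.

*Proof:* Up to (16), Part 2 used C3) only to ensure that $K$ is finite. ∎

For example, suppose $\pi^*$ extends to a function that is Hölder of order $s$ on every ball. If the list contains nets of the corresponding Hölder classes, weighted as in Section III-A, then $K(r,h)=O(r^{-n/s})$ [8]. On bounded trajectories this gives $R_T=O(T^{n/(n+2s)})$. The exponent depends on the smoothness of the controller, however rough the plant is in $x$.

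## IV. LOWER BOUNDS

### A. Controllers That Know the Plant

Consider the family of plants

$$e_{k+1}=H(x_k,u_k-\pi_\theta(x_k))+w_{k+1},\qquad\theta\in\Theta, \tag{20}$$

where $\Theta$ has positive Lebesgue measure. Assume that $\pi_\theta$ is continuous in $\theta$, that $|H(x,v)|\ge|v|/L$, and that $w_{k+1}$ is conditionally $N(0,\Sigma(x_k))$ with $\Sigma$ as in C1). Let $x_k$ be a fixed measurable function of the past errors and controls. The controller may now know everything except $\theta$.

**Theorem 2:** Fix any causal, possibly randomized, controller for (20). For Lebesgue-almost every $\theta$, the following holds a.s. under plant $\theta$. For all $c,\varepsilon>0$, only finitely many $T$ are $c$-exciting for $\theta$ and satisfy $R_T\le(p-\varepsilon)\log T$.

*Proof:* It suffices to fix $c>0$ and $\varepsilon\in(0,p)$. Include the controller's random seed in the record. Let $P_\theta$ be the law of the record under plant $\theta$, and let $Q$ be its law when the same controller faces $e_{k+1}=w_{k+1}$. Regard $R_T$ as a function of the record and $\theta$. The log-likelihood ratio of $P_\theta$ to $Q$ through time $T$ is

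$$\tfrac12R_T+N_T,\qquad N_T=\sum_{k<T}F_k^\top\Sigma(x_k)^{-1}(e_{k+1}-F_k).$$

Let $T_j(\theta)$ be the first time in $[2^j,2^{j+1})$ with the two stated properties, and let $\mathcal A_j(\theta)$ be the event that it exists. Put $\ell=\log2^{j+1}$, and choose $a>0$ with

$$(1+a)(p-\varepsilon)/2+a\le p/2-\varepsilon/4.$$

The process $\exp(aN_T-a^2R_T/2)$ is a nonnegative $P_\theta$-martingale. Outside an event of probability at most $e^{-a^2\ell}$, we therefore have $N_T\le aR_T/2+a\ell$ for all $T$. In that case the log-likelihood ratio at the stopping time $T_j(\theta)$ is at most $(p/2-\varepsilon/4)\ell$. Thus

$$P_\theta(\mathcal A_j(\theta))\le e^{-a^2\ell}+e^{(p/2-\varepsilon/4)\ell}\,Q(\mathcal A_j(\theta)).$$

Suppose one record belongs to both $\mathcal A_j(\theta)$ and $\mathcal A_j(\theta')$, with $T_j(\theta)\le T_j(\theta')$. By (3) and the two regret bounds,

$$c2^j|\theta-\theta'|^2\le2\sum_{k<T_j(\theta)}\big(|u_k-\pi_\theta(x_k)|^2+|u_k-\pi_{\theta'}(x_k)|^2\big)\le Cj.$$

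For each record, the set of $\theta$ for which $\mathcal A_j(\theta)$ occurs therefore has volume at most $C(j2^{-j})^{p/2}$. Fubini's theorem gives

$$\int_\Theta P_\theta(\mathcal A_j(\theta))\,d\theta\le C\big(2^{-a^2j}+j^{p/2}2^{-\varepsilon j/4}\big).$$

The right side is summable, and the Borel–Cantelli lemma completes the proof. ∎

For the following plants the noise supplies the excitation, so the upper and lower bounds meet without any assumption on the trajectory.

**Corollary 2:** Let $x_k=(y_k,\dots,y_{k-M+1})$, with $x_0$ fixed and zero target, and let

$$y_{k+1}=H(x_k,u_k-\Phi(x_k)\theta)+w_{k+1}.$$

Suppose the $w_k$ are independent $N(0,\sigma^2I)$ with $\sigma>0$. Suppose $\Phi$ is continuous, grows at most linearly, and has $p$ columns that are linearly independent as functions. Let $H$ be any function satisfying C4′), with $H$ and $\partial_vH$ continuous. Then, for almost every $\theta\in\Theta$, the controller (8), (9), which knows neither $H$ nor $\sigma$, satisfies

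$$\lim_{T\to\infty}\frac1{\log T}\sum_{k<T}|y_{k+1}-w_{k+1}|^2=p\sigma^2\quad\text{a.s.}$$

For any controller, including one that knows $H$ and $\sigma$, the corresponding lower limit is at least $p\sigma^2$ a.s. for almost every $\theta$.

*Proof:* After enlarging $L$, conditions C1)–C3), C5), and those of Theorem 2 hold. Let $\bar w_k=(w_k,\dots,w_{k-M+1})$, which has a positive density. Multiply $\Phi^\top\Phi$ by a sufficiently wide continuous cutoff of compact support, with values in $[0,1]$. This gives a bounded, uniformly continuous $\Psi\preceq\Phi^\top\Phi$ with $E\Psi(\bar w_k)\succ0$.

Along any sequence of times with $R_T=O(\log T)$, we have $\sum_{T/2\le k<T}|x_k-\bar w_k|^2=o(T)$. By the ergodic theorem, the average of $\Psi(x_k)$ over this window then tends to $E\Psi(\bar w_k)$. All large times in the sequence are therefore $c$-exciting for a fixed $c>0$.

Theorem 2 now gives the lower bound for every controller. Parts (c) and (d) of Theorem 1 give the upper bound. ∎

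### B. Loss Measurements and Unpredictable Directions

Theorem 1 uses the error vector itself, and it uses the fact that the control direction is a fixed function of $x$. The next result shows that neither can simply be dropped. It is of the same type as Shamir's lower bound for derivative-free optimization [17].

**Theorem 3:** Let $e_{k+1}=\epsilon_k(u_k-\theta)+w_{k+1}$, with $\theta\in[-1,1]$ and independent standard Gaussian noise. Suppose that either

(i) $\epsilon_k=1$ and the controller observes only the losses $e_{k+1}^2$, or

(ii) the $\epsilon_k$ are independent, unobserved, fair signs and the controller observes $e_{k+1}$.

Then every controller has $\sup_\theta E_\theta R_T\ge\sqrt{T/10}-1$, where $R_T=\sum_{k<T}(u_k-\theta)^2$.

*Proof:* Attaching an independent fair sign to $|e_{k+1}|$ turns the observation in (i) into that in (ii), so consider (ii). With $v=u_k-\theta$, the observation has law $\frac12N(v,1)+\frac12N(-v,1)$. Its score with respect to $v$ is $e\tanh(ve)-v$.

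For $|v|\le1$, the Fisher information is thus at most $v^2Ee^4\le10v^2$. It never exceeds one, the information available when the sign is known. So it is at most $10v^2$ for all $v$.

Give $\theta$ the density $\cos^2(\pi\theta/2)$, whose Fisher information is $\pi^2<10$. The van Trees inequality [4] bounds the Bayes mean-square error below by the reciprocal of the prior information plus the expected information in the data. For $k<T$ it gives

$$E(u_k-\theta)^2\ge\frac1{10(1+ER_T)}.$$

Summing over $k$ yields $ER_T(1+ER_T)\ge T/10$, which proves the claim. ∎

Case (i) includes SPSA and finite-difference tuning of the FA $\pi_\theta=\theta$, with any gain sequences, when all applied controls are counted.

## V. SUMMARY AND CONCLUSIONS

Under the conditions of Theorem 1(b) or (d), the cost of learning to control an unmodeled nonlinear plant is asymptotically at most $\log T$ per controller parameter, in units of the noise covariance. For the Gaussian plants of Corollary 2 this is the exact cost at almost every parameter, and a plant model cannot lower it. Stability, convergence of the control, and the constant all follow from the conservation law (10). Theorem 3 shows that reducing the error vector to a loss value can by itself raise the cost to order $\sqrt T$.

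The results describe what feedback can achieve and do not yet give a practical algorithm. The nets grow exponentially with $p$, transients may be large, and the lower-order terms are not uniform over plants. Optimality of the constant is proved only for Gaussian noise. Control penalties, input delays, nonsquare plants, and drifting ideal controllers, all of which appear in [18], are not covered. The main open problem is to attain (11) with a recursion whose cost per step is polynomial in $p$, for instance when the FA is linear in its parameters.
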